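# The Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones is fixed-parameter tractable in the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is given for the Cartesian $P_*(\kappa)$-linear complementarity problem over a product of $N$ symmetric cones of total dimension $n$. If the problem has a solution of norm at most $R$, then an $\epsilon$-solution is returned after an expected number of
$$2^{N^{O(1)}}\,n^5\log^3\frac{n(1+\kappa)R}{\epsilon}$$
real arithmetic operations and spectral decompositions. The handicap $\kappa$ therefore enters only through its logarithm, and the exponents of the dimension and of the logarithm do not depend on $N$. Neither the ranks of the cones nor the coupling between the blocks is restricted.

**Key words:** Linear complementarity problem, symmetric cone, handicap, Nesterov-Todd scaling, parametric search, fixed-parameter tractability.

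## 1 Introduction

Consider Euclidean Jordan algebras $\mathcal J_1,\dots,\mathcal J_N$, not necessarily simple, which will be called blocks. Their product $\mathcal J$ has dimension $n$, rank $r$ and cone of squares $\mathcal K$. The component of $x\in\mathcal J$ in $\mathcal J_\nu$ is written $x_\nu$. A linear map $\mathcal A:\mathcal J\to\mathcal J$ and a vector $q\in\mathcal J$ define the symmetric cone linear complementarity problem (SCLCP)
$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad\langle x,s\rangle=0.$$
It is a Cartesian $P_*(\kappa)$-SCLCP if, for all $x\in\mathcal J$,
$$\sum_{\nu}\langle x_\nu,(\mathcal Ax)_\nu\rangle+4\kappa\sum_\nu\max\{0,\langle x_\nu,(\mathcal Ax)_\nu\rangle\}\ge0.\tag{1}$$
The least such $\kappa\ge0$ is the handicap. For $N=1$ the problem is monotone, so $N\ge2$ is assumed throughout.

The class $P_*(\kappa)$ is due to Kojima *et al.* [10], and its interior-point theory was carried over to symmetric cones by Luo and Xiu [11]. Kheirfam [9] gave a full Nesterov-Todd (NT) step method with the iteration bound $O((1+2\kappa)\sqrt r\log(r\mu^0/\epsilon))$. Such bounds are polynomial in $\kappa$, but De Klerk and E.-Nagy [5] showed that $\kappa$ can be exponential in the size of the data.

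Two recent papers address this for the ordinary LCP. Ma, Végh and Vladu [12] reduced the dependence to $\sqrt{1+\kappa}$. E.-Nagy and Végh [6] replaced $\kappa$ by its minimum over row scalings, and showed that this minimum is unbounded already for $3\times3$ matrices. When all blocks are one-dimensional, the handicap can be avoided by inspecting $2^N$ complementary bases. No such enumeration is available for large orthants or semidefinite blocks. Eliminating the blocks one inside another, as in nested searches for fixed points [17], puts $N$ into the exponent of the logarithm.

In this paper it is proved that the number of blocks costs only a multiplicative constant, for arbitrary symmetric cones and arbitrary operators satisfying (1). A problem with a solution of norm at most $R$ is solved to accuracy $\epsilon$ in an expected number of $2^{N^{O(1)}}n^5\log^3(n(1+\kappa)R/\epsilon)$ operations (Theorem 3). From the starting point assumed in [9], the output can be made strictly feasible (Corollary 1). The output is always correct, and only the running time is random. An operation is a real arithmetic operation, a comparison, a uniform random choice, or a spectral decomposition in $\mathcal J$ or of a symmetric matrix. Bit complexity is not analysed.

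The proof has three parts.

1. After a scaling of the blocks, the problem becomes monotone once $O(N^4)$ suitable linear functions, called ports, are fixed.
2. A low-precision model of the problem yields a large NT-rescaling that is correct in at least one block. That block is unknown, so all possibilities are followed.
3. The resulting models are too numerous to be solved one by one. Almost all of them, however, can be replaced by problems with one port fewer.

The first part rests on an index estimate of a type known for systems of quadratic inequalities [1, 2]. It searches over scalings by the ellipsoid method, as is done for another purpose in [6]. The second is related to projection and rescaling methods [4, 14], and uses a theorem of Rump [15] that was brought into interior-point analysis in [12]. The third is a form of Megiddo's parametric search [13], randomized in the spirit of Chan [3].

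The tools are collected in §2. The algorithm is described in §3 and analysed in §4.

## 2 Euclidean Jordan algebra

The facts used here may be found in [7]. The inner product is $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$, and $\|\cdot\|$ denotes the associated norm or operator norm. If $x,s\in\mathcal K$, then $\langle x,s\rangle\ge0$ and $\|x\|\le\operatorname{Tr}x$. For $x\in\operatorname{int}\mathcal K$, the quadratic representation $P(x^{1/2})$ is a self-adjoint automorphism of $\mathcal K$. It maps the identity $e$ to $x$, has norm $\lambda_{\max}(x)$ and has inverse $P(x^{-1/2})$.

A pair $(x,s)$ is identified with the pair $a=x-s$, $y=x+s$. Then
$$\|y\|^2-\|a\|^2=4\langle x,s\rangle.\tag{2}$$
The pair is *$\mu$-central* if $x,s\in\operatorname{int}\mathcal K$ and $x\circ s=\mu e$. This is equivalent to
$$y=\varphi_\mu(a):=(a^2+4\mu e)^{1/2}.$$
The same notation is used in a single block.

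**Lemma 1** *If $\|a\|,\|a'\|\le\rho$, then*
$$\|\varphi_\mu(a)-\varphi_\mu(a')\|^2\le\frac{\rho^2}{\rho^2+4\mu}\|a-a'\|^2.$$

**Proof:** Let $a=\sum\lambda_ic_i$ and $a'=\sum\lambda'_jc'_j$ be spectral decompositions. For every real function $f$,
$$\|f(a)-f(a')\|^2=\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle c_i,c_j'\rangle,$$
and $\langle c_i,c'_j\rangle\ge0$. It remains to bound the derivative of $\sqrt{t^2+4\mu}$ on $[-\rho,\rho]$. ∎

The next map is, up to a scalar, the NT-scaling at a central pair.

**Lemma 2** *Let $(\tilde x,\tilde s)$ be $\tilde\mu$-central, let $\tilde y=\tilde x+\tilde s$, and define*
$$S(x,s)=(x',s')=\big(P(\tilde x^{-1/2})x,\;P(\tilde s^{-1/2})s\big).$$
*Then $S(\tilde x,\tilde s)=(e,e)$, and $S$ maps $\mu$-central pairs to $(\mu/\tilde\mu)$-central pairs. Moreover, $\|S^{-1}\|\le\|\tilde y\|$, $\|S\|\le\|\tilde y\|/\tilde\mu$, and*
$$\langle x',s'\rangle=\frac{\langle x,s\rangle}{\tilde\mu},\qquad \operatorname{Tr}(x'+s')=\frac{\langle\tilde s,x\rangle+\langle\tilde x,s\rangle}{\tilde\mu}.$$

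**Proof:** Since $\tilde s=\tilde\mu\tilde x^{-1}$, one has $P(\tilde s^{-1/2})=\tilde\mu^{-1}P(\tilde x^{1/2})$. The statement on central pairs then follows from Lemma 28 in [16], and the others follow from the properties of $P$ listed above. ∎

**Theorem 1** *(Theorem 5.5 in [15]) Let $(m_{ij})$ be a real square matrix. Suppose that, however the signs of its rows are changed, all real eigenvalues have modulus at most $1$. Then, for distinct indices $i_1,\dots,i_\ell$,*
$$|m_{i_1i_2}m_{i_2i_3}\cdots m_{i_\ell i_1}|\le(3+2\sqrt2)^\ell\le6^\ell.\qquad\blacksquare$$

Two further standard results are needed. By Tverberg's theorem [19], any $(N+1)k+1$ points of $\mathbb R^N$ can be divided into $k+1$ parts whose convex hulls have a common point. The ellipsoid method in dimension $k$, started from a ball of radius $\rho_1$, makes $O(k^2\log(\rho_1/\rho_0))$ central cuts if a fixed ball of radius $\rho_0$ inside the starting ball survives all of them [8].

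### 2.1 Systems with ports

A *system* consists of some of the blocks, weights $d_\nu>0$, a number $p\ge0$ of *ports*, and equations
$$a=Cy+Bh+c,\qquad u=Dy+Eh+g.\tag{3}$$
Here $a$ and $y$ range over the product of the chosen blocks, and $h,u\in\mathbb R^p$. A *direction* is a solution $(a,y,h,u)$ of the homogeneous equations. Two conditions are required.

**(P)** Every nonzero direction satisfies $\|a_\nu\|<\|y_\nu\|$ for some block $\nu$, or $h_ju_j>0$ for some port $j$.

**(M)** Every direction with $u=0$ satisfies $\sum_\nu d_\nu(\|y_\nu\|^2-\|a_\nu\|^2)\ge0$.

The system has *margin* $\eta$ if (P) holds with $\|a_\nu\|<(1-\eta)\|y_\nu\|$.

**Lemma 3** *Each of the following operations turns a system into a system.*

*(i) Freezing a block: fix the value of $y_\nu$ and delete the equation for $a_\nu$.*

*(ii) Pinning the first port at $t$: impose $u_1=t$ and eliminate $h_1$.*

*(iii) Damping by $\eta\in(0,1)$: multiply $C$, $B$ and $c$ by $1-\eta$.*

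*(iv) Rescaling: apply to each pair $(a_\nu,y_\nu)$ an invertible affine map whose linear part multiplies $\|y_\nu\|^2-\|a_\nu\|^2$ by a positive constant.*

*Operations (i) and (ii) preserve the margin, and (iii) produces margin $\eta$.*

**Proof:** In (i), the new directions come from old directions with $y_\nu=0$. For these, block $\nu$ cannot be the block in (P), and its term in (M) is nonpositive.

In (ii), condition (P) applied to $y=0$ and $h=(1,0,\dots,0)$ gives $E_{11}>0$, so $h_1$ can be eliminated. The new directions come from old directions with $u_1=0$.

Part (iii) is immediate. In (iv), the transformed affine space has the same dimension and satisfies (P). It satisfies (M) once each weight is divided by the corresponding constant. By (P), a direction with $y=0$ and $h=0$ is zero, so the space again has the form (3). ∎

## 3 The new algorithm

The symbols $N$, $n$ and $r$ always refer to the original problem. Put $b_0=6\log_2(4n)$.

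An *instance of size* $b\ge b_0$ is a system with margin $2^{-b}$ and $\|C\|,\|c\|\le2^b$, together with a map $\phi_\nu:\mathcal J_\nu\to\mathcal J_\nu$ for each of its blocks. Each map is of one of two kinds:

- $\phi_\nu=\varphi_\mu$, with $2^{-b}\le\mu\le1$;
- $\phi_\nu$ is $\frac12$-Lipschitz, with $\|\phi_\nu(0)\|\le2^b$.

Every map that occurs below can be evaluated in $O(n^2)$ operations, and always $p\le n$. Define
$$F(a)=a-C\phi(a)-c,\qquad\chi=2^{3Nb}.$$
By Lemma 4 below, $F$ has a unique zero $a^*$. Write $y^*=\phi(a^*)$, so that $(a^*,y^*)$ satisfies (3) with $h=0$. To *solve* the instance is to find a point within $2^{-b}$ of $a^*$. An instance of size $b$ also has every larger size, so higher accuracy is obtained by solving it at a larger size.

Let $G(C,\delta)$ be the directed graph on the blocks with an arc from $\nu'$ to $\nu$ when $\|C_{\nu\nu'}\|>\delta$. A *source* is a strongly connected component that no arc enters. An instance is *connected* if $G(C,\chi^{-6})$ is strongly connected.

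### 3.1 Probes and proposals

Consider a connected instance of size $b$ with $p\ge1$. Let $B_1$ be the first column of $B$ and $D_1$ the first row of $D$. Set
$$\sigma=\frac{\|B_1\|}{E_{11}},\quad\Omega=\chi^{13N},\quad\omega=\chi^{-2},\quad J=\{t:\sigma|t-g_1|\le\Omega\},\quad t^*=D_1y^*+g_1.$$
For real $t$, let $\bar t$ be the nearest point of $J$, and let $a(t)$ be the exact solution of the instance pinned at $\bar t$. The value of $\|B_1\|h_1$ at this solution is
$$H(t)=\sigma\big(\bar t-g_1-D_1\phi(a(t))\big).\tag{4}$$

A *probe at $t$* solves the pinned instance at size $42N^2b$. It obtains a vector $\tilde a$ and computes $\tilde H$ from (4), with $\tilde a$ in place of $a(t)$. It returns $\tilde a$ and a sign, which is $+$ if $\tilde H>2\omega$, is $-$ if $\tilde H<-2\omega$, and is $0$ otherwise.

A *proposal* solves the instance itself at size $170N^3b$, obtaining $\tilde a$, and returns $\tilde t=D_1\phi(\tilde a)+g_1$.

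A probe is a recursive call with one port fewer. A proposal retains all ports, so the number of proposals must be kept small.

### 3.2 Frames

Let $K=N^{O(1)}$ be the integer fixed in §4.3. For a connected instance with $p\ge1$ and size $b\ge Kb_0$, put
$$\theta=2^{-b/K},\qquad\eta=\theta^5,\qquad b_1=15Nb/K.$$
Then
$$\theta^{-1/2}\ge64n^3,\qquad\chi=\theta^{-3NK},\qquad2^{b_1}=\eta^{-3N}.\tag{5}$$

A *frame* assigns to each block a rescaling $\Phi_\nu$, as in Lemma 3(iv), and a map $\psi_\nu$. This map is either $\varphi_\mu$ with $0<\mu\le1$, or $\frac12$-Lipschitz. The frame is *valid* if the pairs $(\hat a_\nu,\hat y_\nu)=\Phi_\nu(a^*_\nu,y^*_\nu)$ satisfy
$$\|\hat a_\nu\|\le1,\qquad\|\hat y_\nu\|\le1,\qquad\hat y_\nu=\psi_\nu(\hat a_\nu)$$
for all $\nu$. The algorithm never tests validity. In the *initial frame*, $\Phi_\nu$ is multiplication by $\chi^{-2}$ and $\psi_\nu(a)=\chi^{-2}\phi_\nu(\chi^2a)$.

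The *model* of a frame is built in four steps.

1. Rescale the system by $\Phi$, and let $\hat C$ be the new operator $C$.
2. Choose a source $I$ of $G(\hat C,\eta)$ and freeze all other blocks at $0$.
3. Damp by $\eta$.
4. Use the maps $\psi_\nu$, $\nu\in I$, but replace $\varphi_\mu$ by $\varphi_\theta$ whenever $\mu<\theta$.

The frame is discarded if its model violates the norm bounds for an instance of size $b_1$. Otherwise the model is regarded as an instance of that size. The frame is *full* if $I$ contains all blocks, in which case its model is connected.

The algorithm maintains numbers $t_-\le t^*\le t_+$. A *pivot* of a frame that is not full is a vector obtained by solving its model. A pivot of a full frame is a vector returned by a probe of its model, either at $t_-$ with sign $+$ or $0$, or at $t_+$ with sign $-$ or $0$.

A frame with pivot $\tilde a$ has one *child* for each $\nu\in I$. The child differs from it only in block $\nu$, according to the following rules.

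**(a)** Suppose $\psi_\nu=\varphi_\mu$ with $\mu<\theta$. Let $S$ be the map of Lemma 2 for the $\theta$-central pair with difference $\tilde a_\nu$. Follow $\Phi_\nu$ by $S/(3r)$, and replace $\mu$ by $\mu/(9r^2\theta)$.

**(b)** Suppose $\psi_\nu=\varphi_\mu$ with $\mu\ge\theta$. Let $S$ belong to the $\mu$-central pair with difference $\tilde a_\nu$. Follow $\Phi_\nu$ by $S$ and then by $(a,y)\mapsto(a,y-2e)/\theta$. The new map is $a\mapsto(\varphi_1(\theta\Pi a)-2e)/\theta$, where $\Pi$ is the projection onto the unit ball. It is $\frac12$-Lipschitz by Lemma 1.

**(c)** Suppose $\psi_\nu$ is $\frac12$-Lipschitz. Follow $\Phi_\nu$ by $(a,y)\mapsto(a-\tilde a_\nu,\,y-\psi_\nu(\tilde a_\nu))/\theta$. The new map is $a\mapsto(\psi_\nu(\tilde a_\nu+\theta a)-\psi_\nu(\tilde a_\nu))/\theta$.

The complete method is Algorithm 1. All auxiliary instances are solved recursively, and an instance without blocks requires no work.

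---

**Algorithm 1:** Solution of an instance of size $b$

1. **If** the instance is not connected, take a source $I$ of $G(C,\chi^{-6})$. Freeze the other blocks at $0$ and solve for $\tilde a_I$. Then freeze $I$ at $\phi(\tilde a_I)$ and solve for the other blocks. Use size $9Nb$ in both calls, and **return** the combined vector.
2. **If** $p=0$, **return** the point found by the ellipsoid method of Lemma 6.
3. **If** $B_1=0$, **return** the vector of a probe at $g_1$. **If** $b<Kb_0$, bisect $J$ by probes until the sign $0$ occurs, and **return** the vector of that probe.
4. Set $[t_-,t_+]\leftarrow J$ and start with the initial frame. **Repeat** the following $150N^2K$ times.
   - Build the models of the current frames, discarding frames as described above. Find pivots for the frames that are not full.
   - **Loop:**
     - Probe at $t_-$ and $t_+$ the model of every frame still lacking a pivot. Leave the loop if all frames now have pivots.
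     - Choose a frame lacking a pivot uniformly at random, and compute a proposal $\tilde t$ for its model.
     - Probe the *given instance* at $\tilde t$. If the sign is $0$, **return** the vector. If it is $-$, set $t_-\leftarrow\tilde t$. If it is $+$, set $t_+\leftarrow\tilde t$.
   - Replace the frames by all their children.
5. **For** every final frame and every block $\nu$, let $\tilde y_\nu$ be the $y$-component of $\Phi_\nu^{-1}(0,0)$. Skip this choice if $\|\tilde y_\nu\|>2\chi^2$. Otherwise freeze block $\nu$ of the given instance at $\tilde y_\nu$, solve at size $12Nb$, and apply $\phi$ to the result to complete $\tilde y$. **Return** $\tilde a=C\tilde y+c$ if $\|F(\tilde a)\|\le\chi^{-2}$.

---

## 4 Analysis

Algorithm 1 is first shown to be correct, and its cost is then estimated. Finally, the Cartesian $P_*(\kappa)$-SCLCP is reduced to an instance with few ports.

### 4.1 Some basic results

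**Lemma 4** *Let a system have margin $2^{-b}$ and $\|C\|\le2^b$. If $\|w_\nu\|\le\|a_\nu\|$ for all $\nu$, then*
$$\|a\|\le\chi\|a-Cw\|.\tag{6}$$
*Consequently, $\|a-a'\|\le\chi\|F(a)-F(a')\|$ for every constant term $c$, and $F$ has a unique zero. For an instance of size $b$, $\|a^*\|,\|y^*\|\le\chi^2$.*

**Proof:** Write $a_\nu=\alpha_\nu f_\nu$ and $w_\nu=\alpha_\nu f'_\nu$, with $\|f_\nu\|=1$ and $\|f'_\nu\|\le1$. The matrix $M$ with entries $\langle f_\nu,C_{\nu\nu'}f'_{\nu'}\rangle$ satisfies $\|M\|\le2^b$ and $\|(I-M)\alpha\|\le\|a-Cw\|$.

Put $\delta=2^{-b}$ and $\pi(t)=\det(I-M\operatorname{diag}t)$. Suppose that $\gamma=M(\operatorname{diag}t)\gamma$ for some $\gamma\ne0$, where all $|t_\nu|\le1/(1-\delta)$. Then $y_\nu=t_\nu\gamma_\nu f'_\nu$ defines a nonzero vector with
$$\|(Cy)_\nu\|\ge|\gamma_\nu|\ge(1-\delta)\|y_\nu\|\quad\text{for all }\nu,$$
contrary to the margin. Hence $\pi$ is positive on this cube.

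Let the $t_\nu$ be independent, equal to $0$ with probability $\delta$ and to $1/(1-\delta)$ otherwise. Since $\pi$ is affine in each variable,
$$\det(I-M)=\mathbb E\,\pi(t)\ge\delta^N\pi(0)=\delta^N.$$
The least singular value of $I-M$ is therefore at least $\delta^N(1+2^b)^{1-N}\ge1/\chi$, which proves (6).

Each $\phi_\nu$ is nonexpansive, so (6) gives the inequality for $F$. Thus $F$ is injective and has closed range, and it is onto by invariance of domain. Finally, for an instance of size $b$, the bounds on $a^*$ and $y^*$ follow from $\|\phi(0)\|\le2^{2b}$, $\|F(0)\|\le2^{4b}$ and $\chi\ge2^{6b}$. ∎

**Lemma 5** *Suppose that $G(C,\delta)$ is strongly connected for some system, with $\delta\le1/(48N)$. Let $X=B_1D_1/E_{11}$ if $p\ge1$, and $X=0$ otherwise. Then $\|C\|,\|X\|\le\delta^{-2N}$.*

**Proof:** Let $Y=C-\vartheta X$ with $\vartheta\in[0,1]$. Given $y\ne0$, take $h_1=-\vartheta D_1y/E_{11}$ if $p\ge1$, and all other $h_j$ zero. Then $a=Yy$ and all $h_ju_j\le0$. By (P),
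$$\|(Yy)_\nu\|<\|y_\nu\|\quad\text{for some }\nu.\tag{7}$$

Consider distinct blocks $\nu_1,\dots,\nu_\ell$, indexed cyclically. Choose unit vectors $f_i,f_i'\in\mathcal J_{\nu_i}$ with $\langle f_i,Y_{\nu_i\nu_{i+1}}f'_{i+1}\rangle=\|Y_{\nu_i\nu_{i+1}}\|$. The matrix with entries $\langle f_i,Y_{\nu_i\nu_k}f'_k\rangle$ satisfies the hypothesis of Theorem 1. Indeed, an offending eigenvector $\gamma$ would give a vector $y=\sum\gamma_kf'_k$ violating (7). Therefore
$$\prod_i\|Y_{\nu_i\nu_{i+1}}\|\le6^\ell.\tag{8}$$

Put $m_{\nu\nu'}=\max\{\|C_{\nu\nu'}\|,\|X_{\nu\nu'}\|\}$. If $\|Y_{\nu\nu'}\|<m_{\nu\nu'}/(8N)$ for some $\vartheta\in[0,1]$, then $\|X_{\nu\nu'}\|\ge m_{\nu\nu'}/2$. All such $\vartheta$ thus lie in an interval of length $1/(2N)$.

Any pair $(\nu,\nu')$ can be completed to a simple cycle by arcs of $G(C,\delta)$, the cycle being a loop if $\nu=\nu'$. Choose $\vartheta$ outside the at most $N$ intervals belonging to this cycle. Then (8) gives $m_{\nu\nu'}\delta^{\ell-1}\le(48N)^\ell$, so $m_{\nu\nu'}\le\delta^{1-2N}$. Since $N\delta\le1$, the result follows. ∎

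**Lemma 6** *Steps 1 and 2 solve the instance. Step 2 takes $O(N^2n^4b)$ operations.*

**Proof:** In Step 1, the vector $a^*_I$ has residual at most $N\chi^{-4}$ in the first auxiliary instance. By Lemma 4, $\|\tilde a_I-a_I^*\|\le(N+1)\chi^{-3}$. In the second instance the constant term has norm at most $\chi^3$, and the rest of $a^*$ has residual at most $2^b(N+1)\chi^{-3}$. Another application of Lemma 4 shows that the total error is below $2^{-b}$.

In Step 2, condition (M) gives $d_\nu\|C_{\nu\nu'}\|^2\le d_{\nu'}$. By connectedness, the weights can be normalized to lie in $[1,\chi^{12N}]$. The map $a\mapsto a-F(a)$ is nonexpansive for $\|a\|_d^2=\sum d_\nu\|a_\nu\|^2$. Hence
$$\langle F(a),a-a^*\rangle_d\ge\tfrac12\|F(a)\|_d^2.$$
As in [18], cut at the center $a$ by $\langle F(a),a-a'\rangle_d\ge0$, starting from the ball of radius $2\chi^{6N+2}$ about $0$. As long as $\|F(a)\|_d>\chi^{-2}$, the ball of radius $\chi^{-2}/2$ about $a^*$ survives. After $O(n^2N^2b)$ cuts, of $O(n^2)$ operations each, a point with $\|F(a)\|\le\chi^{-2}$ is therefore found. It is within $1/\chi$ of $a^*$. ∎

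**Lemma 7** *For a connected instance of size $b$ with $p\ge1$, probes are well defined, $t^*\in J$, and the following hold.*

*(i) A probe at $t$ returns a vector within $2^{-b}$ of $a(t)$. If its sign is $0$, this vector solves the instance.*

*(ii) A nonzero sign is the sign of $H(t)$ and of $t-t^*$.*

*(iii) If $\tilde t$ is a proposal, then no probe at $t\ge\tilde t$ has sign $-$, and no probe at $t\le\tilde t$ has sign $+$.*

*(iv) Step 3 solves the instance with $O(N^3b)$ probes.*

**Proof:** By Lemma 5, $\sigma\|D_1\|=\|X\|\le\chi^{12N}$. Thus $\sigma|t^*-g_1|\le\chi^{12N+2}\le\Omega$. The pinned instance has operator $C-X$ and constant term $c+B_1(\bar t-g_1)/E_{11}$. Both have norm at most $2\Omega$, so the pinned instance has size $42N^2b$. A probe therefore satisfies $\|\tilde a-a(t)\|\le\omega/\Omega$ and $|\tilde H-H(t)|\le\omega$.

Since $\|F(a(t))\|=|H(t)|$, the sign $0$ implies $\|a(t)-a^*\|\le3\omega\chi$. This proves (i).

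The difference of two pinned solutions with different values of $\bar t$ is a nonzero direction. It has $\|y_\nu\|\le\|a_\nu\|$ for all $\nu$, and $h_j=0$ for $j\ge2$. By (P) it has $h_1u_1>0$. Hence $H$ is nondecreasing. As $H(t^*)=0$, part (ii) follows.

Lemma 4, applied to the pinned instance, gives $\|a(t)-a^*\|\le2^{126N^3b}\sigma|t-t^*|$. By (4),
$$|H(t)|\le2^{145N^3b}\sigma|t-t^*|.\tag{9}$$
A proposal has $\sigma|\tilde t-t^*|\le\chi^{12N}2^{-170N^3b}$, so $|H(\tilde t)|\le\omega$. Monotonicity now gives (iii).

If $B_1=0$, every probe has sign $0$. Otherwise (ii) justifies bisection, and by (9) a midpoint with $|H|\le\omega$ is reached within $O(N^3b)$ steps. ∎

### 4.2 Properties of the rescaling step

The next lemma is the reason why a pinned model can take the place of the model itself.

**Lemma 8** *Suppose that $t_-\le t^*\le t_+$ whenever a model is probed. Then a valid frame is not discarded, and each of its pivots yields a valid child. The inverse of the map by which this child follows $\Phi_\nu$ has Lipschitz constant at most $\theta^{-3}$, $1$ or $\theta$, under rules (a), (b) and (c) respectively.*

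**Proof:** Lemma 5, applied after freezing, gives $\|\hat C_{II}\|\le\eta^{-2N}$. Let $\hat c$ be the constant term of the rescaled system, and put $a'=\hat C_{II}\hat y_I+\hat c_I$. Since $I$ is a source,
$$\|a'_\nu-\hat a_\nu\|\le N\eta\qquad(\nu\in I).\tag{10}$$
Hence $\|\hat c_I\|\le\eta^{-3N}$. Validity also gives $\|\psi_\nu(0)\|\le2$ for the $\frac12$-Lipschitz maps. The model thus has size $b_1$.

*A comparison inequality.* The pivot $\tilde a$ is within $\eta$ of $a^\dagger$, where $(a^\dagger,y^\dagger)$ is one of two exact solutions. If the pivot comes from a probe with nonzero sign, it is the solution of the pinned model. Otherwise it is the solution of the model itself, with $h=0$.

In the pinned case the frame is full. Rescaling and damping leave the port variables unchanged, so $t^*=D_1\hat y+g_1$ in terms of the data of the model. Since $\|\hat y\|\le\sqrt N$, the bound on $\sigma\|D_1\|$ in Lemma 7 shows that $t^*$ lies in the interval $J$ of the model. The model is therefore pinned either at $\bar t\le t^*$ with $h_1>0$, or at $\bar t\ge t^*$ with $h_1<0$. In both cases $h_1(\bar t-t^*)\le0$.

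Now compare $(a^\dagger/(1-\eta),y^\dagger)$ with $(a',\hat y_I)$. With their port variables, both satisfy the rescaled and frozen system before damping. Their difference has $h_ju_j\le0$ for every port. By (P), some $\nu\in I$ satisfies
$$\|a^\dagger_\nu/(1-\eta)-a'_\nu\|\le\|y^\dagger_\nu-\hat y_\nu\|.$$
The child belonging to this block will be shown to be valid. The subscript $\nu$ is dropped from now on.

Put $\Delta=\|a^\dagger-\hat a\|$ and $\eta'=\eta/(1-\eta)\in[\eta,2\eta]$. The vector on the left is
$$(a^\dagger-\hat a)+(\eta'a^\dagger+\hat a-a').$$
Expanding its squared norm and using (10) and $\|\hat a\|\le1$ gives
$$\Delta^2-\|y^\dagger-\hat y\|^2\le2\eta\Delta(N+2-\Delta).\tag{11}$$
The numerical estimates below use (5) and $N,r\le n$.

*Rule (a).* Let $\rho=\langle x^\dagger,\hat s\rangle+\langle s^\dagger,\hat x\rangle\ge0$. By (2), the left side of (11) is at least $4(\rho-2r\theta)$. It follows that
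$$\rho\le2r\theta+\tfrac18\eta(N+2)^2,\qquad\Delta\le N+2+2\sqrt r\,\theta^{-2}.$$
Since $\rho=\frac12(\langle y^\dagger,\hat y\rangle-\langle a^\dagger,\hat a\rangle)$, passing from $(a^\dagger,y^\dagger)$ to the central pair $(\tilde a,\tilde y)$ changes $\rho$ by at most $\eta$. Hence $\langle\tilde x,\hat s\rangle+\langle\tilde s,\hat x\rangle\le3r\theta$.

By Lemma 2, the image $(x',s')$ of $(\hat x,\hat s)$ under $S/(3r)$ is $\mu/(9r^2\theta)$-central and has $\operatorname{Tr}(x'+s')\le1$. Thus $\|x'\pm s'\|\le1$, and the child is valid. The inverse map has norm at most
$$3r\|\tilde y\|\le3r(\Delta+3)\le\theta^{-3}.$$

*Rule (b).* Both pairs lie on the graph of $\varphi_\mu$, so the left side of (11) is nonnegative and $\Delta\le N+2$. By Lemma 1 with $\rho=N+3$, the left side is at least $\theta\Delta^2/(N+3)^2$. Hence $\Delta\le2(N+3)^3\theta^4$, and
$$\|\tilde y-\hat y\|\le\|\tilde a-\hat a\|\le\theta^{7/2}.$$
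In particular $\|\tilde y\|\le2$, so $\|S\|\le2/\theta$ and $\|S^{-1}\|\le2$. In the coordinates $(a,y)$, the map $S$ sends $(\hat a,\hat y)$ to a $1$-central pair within $\theta$ of $(0,2e)$. The child is therefore valid, and the inverse map has Lipschitz constant at most $2\theta\le1$.

*Rule (c).* The left side of (11) is at least $\frac34\Delta^2$. Hence $\Delta\le3(N+2)\eta$ and $\|\tilde a-\hat a\|\le\theta$. Both assertions follow. ∎

**Lemma 9** *If its recursive calls are correct, Algorithm 1 solves the instance.*

**Proof:** Steps 1–3 are covered by Lemmas 6 and 7. In Step 4, Lemma 7 shows that $t_-\le t^*\le t_+$ is maintained and that an early return is correct. By Lemma 7(iii), the chosen frame obtains a pivot in the next pass, so the inner loop terminates.

The initial frame is valid by Lemma 4. By Lemma 8, there is a chain of valid frames leading to a final frame. Some block $\nu$ is changed $k\ge150NK$ times along this chain.

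If this block initially has a map $\varphi_\mu$, then $\mu\ge\chi^{-5}$. Rule (a) multiplies $\mu$ by at least $\theta^{-1/2}$ and keeps it below $1$. So rule (a) is applied to the block at most $30NK$ times. Rule (b) is applied at most once, and all other changes use rule (c). In the final frame, $\Phi_\nu^{-1}$ thus has Lipschitz constant at most
$$\chi^2\,\theta^{-90NK}\,\theta^{k-30NK-1}\le\theta^{18NK}=\chi^{-6}.$$

For this frame and block, Step 5 has $\|\tilde y_\nu-y_\nu^*\|\le\sqrt2\chi^{-6}$. The rest of $a^*$ then has residual at most $\chi^{-5}$ in the frozen instance. Lemma 4 gives $\|\tilde y-y^*\|\le3\chi^{-4}$, and so
$$\|F(\tilde a)\|\le3\cdot2^b(1+2^b)\chi^{-4}\le\chi^{-2}.$$
Some candidate is therefore accepted. By Lemma 4, every accepted candidate is within $1/\chi$ of $a^*$. ∎

### 4.3 The choice of $K$

**Lemma 10** *If the inner loop starts with at most $W$ frames, its expected number of proposals is $O(1+\log W)$.*

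**Proof:** Suppose that $k$ frames lack a pivot when the random choice is made. For the analysis, imagine that proposals have been computed for all of them beforehand, independently of this choice. Let $k_1$ of these proposals be at most $t^*$, and let $k_2=k-k_1$.

If the $i$th smallest of the first $k_1$ proposals is chosen, then the algorithm either stops or moves $t_-$ to it. By Lemma 7(iii), at least $i$ frames then obtain pivots in the next pass. The same holds on the other side of $t^*$. The expected number of frames disposed of is thus at least
$$\frac{k_1^2+k_2^2}{2k}\ge\frac k4.$$
The probability that more than $j$ proposals are needed is consequently at most $\min\{1,(3/4)^jW\}$. Summation over $j$ completes the proof. ∎

There are at most $N^{150N^2K}$ frames at any stage. By Lemma 10, the expected number of proposals in Step 4 is at most $c_0N^5K^2$, for an absolute constant $c_0\ge1$. Each proposal is a call of size
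$$170N^3b_1=\Lambda b/K,\qquad\Lambda=2550N^4.$$
The choice
$$K=\lceil2c_0N^5\Lambda^3\rceil$$
gives $K=N^{O(1)}$ and
$$c_0N^5K^2(\Lambda/K)^3\le\tfrac12.\tag{12}$$

**Theorem 2** *Algorithm 1 solves an instance of size $b$ with $N^{O(1)}$ ports in an expected number of $2^{N^{O(1)}}n^5b^3$ operations.*

**Proof:** Let $T(m,b)$ be the worst-case expected cost for instances of size $b$ with at most $m$ blocks and ports in total. Proposals have size at most $b/2$. Every other recursive call has fewer blocks or fewer ports, and size at most $\Lambda b$. The recursion is therefore finite, and Lemma 9 proves correctness by induction.

Apart from proposals, the expected number of calls is $2^{N^{O(1)}}$ in Steps 4 and 5. In Step 3 it is $O(N^3Kb_0)$. Models and children are built in $O(n^3)$ operations, up to a factor $N^{O(1)}$.

Assume that $T(m-1,b)\le\Gamma_{m-1}n^4b^3$ for all $b$, where $\Gamma_{m-1}\ge1$. Conditioning on the history before each call gives
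$$T(m,b)\le c_0N^5K^2\,T(m,\Lambda b/K)+Z\,b_0\,\Gamma_{m-1}n^4b^3,$$
with $Z=2^{N^{O(1)}}$ independent of $m$. The first term is absent when $b<Kb_0$. By (12) and induction on $\lfloor\log_2b\rfloor$, it follows that $T(m,b)\le\Gamma_mn^4b^3$ with $\Gamma_m=2Zb_0\Gamma_{m-1}$.

Hence $\Gamma_m=O((2Zb_0)^m)$. Since $m=N^{O(1)}$ and $(\ln4n)^m\le m!\cdot4n$, this is at most $2^{N^{O(1)}}n$. ∎

### 4.4 The choice of the ports

The following index estimate is of a known type [1, 2]. A short proof is included.

**Lemma 11** *Let $Q_1,\dots,Q_N$ be quadratic forms with $\max_\nu Q_\nu(y)\ge0$ for all $y$. Then some convex combination of them has at most $N+1$ negative eigenvalues.*

**Proof:** For $\lambda>0$, let $y$ minimize $\sum_\nu\exp(\lambda Q_\nu(y))$ on the unit sphere. Let $d$ be the probability vector proportional to the terms of this sum, and put $Q_d=\sum d_\nu Q_\nu$. As the entropy of $d$ is at most $\ln N$,
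$$Q_d(y)\ge\max_\nu Q_\nu(y)-\frac{\ln N}\lambda\ge-\frac{\ln N}\lambda.$$
Let $w$ be a unit vector orthogonal to $y$, both in the usual sense and with respect to every $Q_\nu$. Then
$$Q_\nu(\sqrt{1-t}\,y+\sqrt t\,w)=(1-t)Q_\nu(y)+tQ_\nu(w).$$
Minimality at $t=0$ gives $Q_d(w)\ge Q_d(y)$. The conditions on $w$ have codimension at most $N+1$, so at most $N+1$ eigenvalues of $Q_d$ lie below $-(\ln N)/\lambda$. A limit point of $d$ as $\lambda\to\infty$ has the required property. ∎

**Lemma 12** *Let $b\ge b_0$ and $\|C\|\le2^b$. Suppose that every $y\ne0$ has a block with $\|(Cy)_\nu\|<(1-2^{-b})\|y_\nu\|$. Then, in $2^{N^{O(1)}}n^3b$ operations, the equation $a=Cy+c$ can be extended to a system with margin $2^{-b}$ and at most $N^2(N+1)^2$ ports.*

**Proof:** Put $Q_\nu(y)=\|y_\nu\|^2-\|(Cy)_\nu\|^2$ and $\gamma=\chi^{-4}$. It is first shown that
$$\max_\nu Q_\nu(y)\ge\gamma\|y\|^2.$$
Suppose that a unit vector $y$ violates this, and let $a=Cy$. Shortening the blocks of $y$ gives $w$ with $\|w_\nu\|\le\|a_\nu\|$ and $\|y-w\|\le\sqrt{N\gamma}$. The proof of (6) uses only the present hypotheses, so $\|a\|\le\chi2^b\sqrt{N\gamma}$. This yields the contradiction $1\le(1+\chi2^b)\sqrt{N\gamma}<1$.

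Apply Lemma 11 to the forms $Q'_\nu=Q_\nu-\gamma\|\cdot\|^2$, and let $d^*$ be the resulting probability vector.

*The weights.* Run the ellipsoid method in $\mathbb R^N$ from the ball of radius $2$ about $0$. Let $d$ be the current center. If some $d_\nu\le0$, or if $\sum d_\nu<1$, cut by the violated condition. Otherwise let $V$ be the span of the eigenvectors of $Q_d=\sum d_\nu Q_\nu$ with negative eigenvalues. Stop if $\dim V\le N(N+1)^2$.

If $\dim V$ is larger, choose successively $(N+1)^2+1$ unit vectors $w_i\in V$ that are pairwise orthogonal with respect to every $Q'_\nu$. The points $z_i=(Q'_1(w_i),\dots,Q'_N(w_i))$ all satisfy $\langle d,z_i\rangle<-\gamma$. By orthogonality, at most $N+1$ of them satisfy $\langle d^*,z_i\rangle<0$.

Divide these points into $N+2$ parts whose convex hulls share a point $z$. Tverberg's theorem permits this, and enumeration finds $z$ in $2^{N^{O(1)}}$ operations. One part contains no point with $\langle d^*,z_i\rangle<0$. Therefore
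$$\langle d^*,z\rangle\ge0,\qquad\langle d,z\rangle<-\gamma,\qquad\|z\|_\infty\le\chi.$$
Cut by $\langle d'-d,z\rangle\ge0$. All cuts retain the cube $d^*+[0,\gamma/(N\chi)]^N$, so the method stops after $O(N^3b)$ cuts. At that point $d>0$, and $Q_d\ge0$ on $V^\perp$.

*The ports.* Take an orthonormal basis of the projection of $V$ onto each block, and let these vectors be the columns of $U$. Define
$$w=y+Uh,\qquad a=Cw+c,\qquad u=U^{T}w.$$
Every direction satisfies
$$\|y_\nu\|^2=\|w_\nu\|^2+\sum_j(h_j^2-2h_ju_j),$$
where $j$ runs over the columns lying in block $\nu$. If all $h_ju_j\le0$, then $\|y_\nu\|\ge\|w_\nu\|$ for all $\nu$.

If in addition $\|a_\nu\|\ge(1-2^{-b})\|y_\nu\|$ for all $\nu$, the hypothesis forces $w=0$. Then $a=0$, $y=0$ and $h=0$, which proves (P) with margin $2^{-b}$. If $u=0$, then $w\in V^\perp$, and the sum in (M) is at least $Q_d(w)\ge0$. ∎

### 4.5 Complexity bound

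**Theorem 3** *Let $\kappa\ge0$, $R\ge1$ and $0<\epsilon\le1$ be given. Suppose that $\mathcal A$ satisfies (1) and that the SCLCP has a solution with $\|x\|,\|s\|\le R$. Then a pair $(x,s)$ with*
$$s=\mathcal Ax+q,\qquad\lambda_{\min}(x)\ge-\epsilon,\qquad\lambda_{\min}(s)\ge-\epsilon,\qquad|\langle x,s\rangle|\le\epsilon$$
*can be computed in an expected number of*
$$2^{N^{O(1)}}\,n^5\log^3\frac{n(1+\kappa)R}{\epsilon}$$
*operations.*

**Proof:** By (1), every $x\neq0$ has a block with $x_\nu\ne0$ and $\langle x_\nu,(\mathcal Ax)_\nu\rangle\ge0$. In particular, $I+\mathcal A$ is invertible. The equation $s=\mathcal Ax+q$ becomes $a=C_0y+c^0$, where
$$C_0=2(I+\mathcal A)^{-1}-I,\qquad c^0=-2(I+\mathcal A)^{-1}q.$$
Every $y\ne0$ has a block with $y_\nu\ne0$ and $\|(C_0y)_\nu\|\le\|y_\nu\|$. Moreover, (1) and (2) give $\|C_0\|^2\le1+4\kappa$.

Let $(a^\circ,y^\circ)$ correspond to the assumed solution, so that $\|a^\circ\|,\|y^\circ\|\le2R$. Put
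$$M=4R\sqrt{r(1+4\kappa)},\qquad\delta=\frac{\epsilon}{9M^2},\qquad b=\max\{b_0,\log_2(2/\delta)\}.$$
Then $\|c^0\|=\|a^\circ-C_0y^\circ\|\le M$. Take $C=(1-\delta)C_0$, $c=(1-\delta)c^0$ and $\phi_\nu=\varphi_\delta$. By Lemma 12, these data extend to an instance of size $b$ with $O(N^4)$ ports. By Theorem 2, a vector $\tilde a$ within $2^{-b}$ of its solution $a^*$ is found at the stated cost.

It is next shown that $\|a^*\|\le M$. Put $\delta'=\delta/(1-\delta)$. The pair $((1+\delta')a^*,y^*)$ satisfies $a=C_0y+c^0$. For its difference from $(a^\circ,y^\circ)$, define
$$Q_\nu=\|y^*_\nu-y^\circ_\nu\|^2-\|(1+\delta')a^*_\nu-a^\circ_\nu\|^2.$$
The pair $(a^*,y^*)$ is $\delta$-central and $(a^\circ,y^\circ)$ is complementary. Hence, with $r_\nu$ the rank of $\mathcal J_\nu$, equation (2) gives
$$Q_\nu\le4r_\nu\delta-2\delta'\langle a^*_\nu-a_\nu^\circ,a_\nu^*\rangle\le4r_\nu\delta+\delta'\|a^\circ_\nu\|^2-\delta'\|a^*_\nu\|^2.$$
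Condition (1) now yields
$$\delta\|a^*\|^2\le(1+4\kappa)(4r\delta+8\delta R^2)\le\delta M^2.$$

Let $(\tilde x,\tilde s)$ be the $\delta$-central pair with difference $\tilde a$ and sum $\tilde y$. Return
$$x=\tilde x+z,\qquad s=\tilde s-z,\qquad z=\tfrac12(C_0\tilde y+c^0-\tilde a).$$
Then $s=\mathcal Ax+q$. Since $C_0y^*+c^0-a^*=\delta'a^*$, one has $\|z\|\le2\delta M\le\epsilon$, which gives the eigenvalue bounds. Finally,
$$|\langle x,s\rangle|=\big|r\delta-\langle z,\tilde a\rangle-\|z\|^2\big|\le9\delta M^2=\epsilon.$$
It is noted for later use that $\|x\|,\|s\|\le2M$. ∎

In the setting of [9], no bound $R$ has to be supplied. There a strictly feasible pair $(x^0,s^0)$ and a number $\mu^0>0$ are given. With $w$ the NT-scaling point of the pair, the scaled vector is
$$v=P(w)^{-1/2}x^0/\sqrt{\mu^0}=P(w)^{1/2}s^0/\sqrt{\mu^0}.$$

**Corollary 1** *Let $\mathcal A$ satisfy (1) for a given $\kappa$, and let a strictly feasible pair with $\|e-v\|\le\frac12$ be given. Then a strictly feasible pair with $\langle x,s\rangle\le\epsilon$ can be computed in an expected number of*
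$$2^{N^{O(1)}}\,n^5\log^3\big(n(1+\kappa)(1+\mu^0/\epsilon)\big)$$
*operations.*

**Proof:** The scaling preserves (1) and divides $\langle x,s\rangle$ by $\mu^0$. In the scaled problem $(v,v)$ is feasible, and the eigenvalues of $v$ lie in $[\frac12,\frac32]$. A solution $(x^\circ,s^\circ)$ exists because the problem is strictly feasible [11]. Applying (1) to $x^\circ-v$ gives
$$\tfrac12\operatorname{Tr}(x^\circ+s^\circ)\le\langle v,x^\circ+s^\circ\rangle\le(1+4\kappa)\|v\|^2.$$
Thus $R=5r(1+4\kappa)$ is admissible in Theorem 3.

Apply that theorem with accuracy $\epsilon'=\min\{1,\epsilon/\mu^0\}/(21M^2)$, and let $(x,s)$ be its output. With $t=4\epsilon'$, the pair $(1-t)(x,s)+t(v,v)$ satisfies the linear equation. Its eigenvalues are at least $\epsilon'$. Since $\|v\|\le M$, its inner product is at most
$$\epsilon'+4tM^2+tM^2\le21M^2\epsilon'\le\epsilon/\mu^0.$$
Undoing the scaling completes the proof. ∎

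## 5 Conclusion

In the real-number model, the approximate solution of a solvable Cartesian $P_*(\kappa)$-SCLCP has been shown to be fixed-parameter tractable in the number of blocks, with the handicap entering only through $\log^3(2+\kappa)$. No attempt was made to optimize the factor $2^{N^{O(1)}}$, and the algorithm is not intended for practical use. Replacing this factor by a polynomial would cover the ordinary $P_*(\kappa)$-LCP, where $N=n$. Natural intermediate questions are whether $2^{O(N)}$ suffices, and whether the randomization can be removed.
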